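# Reversibility and Stability in Graphical One-Sided Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

In a graphical one-sided market, each agent receives one item and cares both about that item and about who holds the adjacent items. The latter concern is described by a weighted directed player graph. Massand and Simon proved that a 2-stable allocation exists when this graph is symmetric or acyclic, and asked which other neighbourhood structures give such a guarantee.

We answer this question for every class of player graphs closed under disjoint union, when item graphs and valuations are unrestricted. The guarantee holds if and only if every graph in the class is *reversible*: each strongly connected component becomes symmetric after a positive rescaling of the players' utilities. For any fixed irreversible graph with rational weights, deciding existence is NP-complete on disjoint copies of that graph. For reversible unweighted graphs, a 2-stable allocation can be found in polynomial time. Without a closure assumption, we show that an unweighted graph of bounded degree which guarantees 2-stability becomes reversible after deleting a vanishing fraction of its players. Finally, a class closed under disjoint union guarantees a core stable allocation if and only if all its graphs are acyclic.

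## 1 Introduction

Stable allocations always exist in the housing market of Shapley and Scarf [1974]. This depends on agents caring only about their own houses. When offices, plots of land or seats are assigned, agents also care about their neighbours, and voluntary exchanges can then continue forever.

Massand and Simon [2019] model this situation with two graphs. An item graph records which items are adjacent, and a weighted directed player graph records how much each agent gains from being next to each other agent. An allocation is 2-stable if no two agents both gain by exchanging their items. They show that such an allocation may fail to exist and that deciding existence is NP-complete. They also give two conditions on the player graph, symmetry and acyclicity, each of which ensures existence for all item graphs and valuations. Their paper closes by asking for more general neighbourhood structures that ensure existence and permit efficient computation.

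The two conditions have a common generalisation. Call a player graph *reversible* if the utilities can be rescaled by positive factors so that every strongly connected component is symmetric. It is easy to see that reversibility ensures existence. Our main result is the converse: **if a player graph $G$ is not reversible, then some market on disjoint copies of $G$ has no 2-stable allocation** (Theorem 3). The weights may have either sign, and the departure from reversibility may be arbitrarily small. No new edge or weight is introduced. Hence the reversible graphs form the unique maximal class that is closed under disjoint union and guarantees 2-stability for all item graphs and valuations.

The same boundary governs complexity. For each fixed $G$ with rational weights, either a 2-stable allocation on copies of $G$ can always be found in polynomial time, or deciding existence is NP-complete (Theorems 2 and 4). For sparse unweighted graphs we also prove an approximate converse that applies to a single graph (Theorem 5). For the core, the corresponding maximal class consists of the acyclic graphs (Theorem 6). In particular, a symmetric market can have an empty core, which settles another question of Massand and Simon.

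The proof of Theorem 3 faces two difficulties. First, adjacency is all or nothing, so a tiny asymmetry need not change how anyone ranks sets of neighbours. We overcome this with cyclic counters, which let one edge act as an edge of much smaller weight. Second, a dissatisfied player needs a willing partner, and the prescribed player graph gives us no way to design one. We therefore let many copies of $G$ share pools of items, with each player interpreting the items through its own random labelling. In every allocation, two dissatisfied players then want each other's items.

The case of uniform valuations is studied under the name of seat arrangement [Bodlaender et al., 2020]. Ceylan et al. [2023] prove hardness of exchange stability for several classes of seat graphs, even when each agent cares about boundedly many others. Berriaud et al. [2023] classify existence on paths and cycles by the number of agent classes and preference values. Symmetry or acyclicity also yields existence in topological distance games [Bullinger and Suksompong, 2022] and distance preservation games [Deligkas et al., 2026]. To our knowledge, no necessary and sufficient condition on the weighted player graph was known.

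Ishizuka [2023] adds exchange costs, possibly negative, to graphical one-sided markets and obtains a symmetric instance with an empty core. That construction represents the strategies of a game by blocks of items, as ours does. It relies on the costs to make auxiliary agents trade. Our results concern the original model, which has no costs.

Characterisations of a similar kind are known for pure Nash equilibria in weighted congestion games [Harks and Klimm, 2012] and cost sharing games [Gopalakrishnan et al., 2014]. The latter also involves weights, priorities and a product condition on cycles. Our cycle condition is Kolmogorov's criterion for reversible Markov chains [Kelly, 1979]. Bayer et al. [2021] use such a condition to determine which directed network games have a quadratic best-response potential. Here it is shown to be necessary for the existence of stable outcomes, whether or not they arise from a potential.

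## 2 The Model

Let $N$ be a set of $n$ players and $A$ a set of $n$ items. The *player graph* $G=(N,\tau,w)$ is a loopless directed graph in which an edge $(j,i)$ has a non-zero real weight $w_{j,i}$. We put $w_{j,i}=0$ for non-edges. The graph is *unweighted* if every edge has weight 1. Its *components* are its strongly connected components, and $kG$ is the disjoint union of $k$ copies of $G$.

The *item graph* $H$ is a simple undirected graph on $A$. We write $h(a,b)=1$ if $a$ and $b$ are adjacent, and $h(a,b)=0$ otherwise. A *market on $G$* consists of an item graph and valuations $v_i:A\to\mathbb R$. Adding a constant to $v_i$ changes no preference, so our valuations can all be made non-negative. An *allocation* is a bijection $\pi:N\to A$, and it gives player $i$ the utility

$$u_i(\pi)=v_i(\pi(i))+\sum_{j\ne i}w_{j,i}\,h(\pi(j),\pi(i)).$$

Two players form a *blocking pair* if both strictly gain by exchanging their items. An allocation without blocking pairs is *2-stable*. An *improvement path* is a sequence of exchanges by blocking pairs. An allocation is *core stable* if no non-empty set of players can permute their own items so that each receives a new item and strictly gains. Core stable allocations are 2-stable.

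We say that $G$ *guarantees 2-stability* if every market on $G$ has a 2-stable allocation, and we use the same phrase for core stability. In algorithmic statements, all numbers are rational.

A player graph is *reversible* if it satisfies the following conditions.

- **(R1)** $w_{i,j}w_{j,i}\ge0$ for all players $i,j$.
- **(R2)** For every sequence of $m\ge3$ distinct players, numbered $1,\dots,m$ with indices modulo $m$,
$$\prod_{i=1}^m w_{i-1,i}=\prod_{i=1}^m w_{i+1,i}.$$

The following standard argument shows that this agrees with the description in the introduction.

**Lemma 1.** *$G$ is reversible if and only if there are numbers $\rho_i>0$ such that $\rho_iw_{j,i}=\rho_jw_{i,j}$ whenever $i$ and $j$ belong to the same component.*

*Proof.* Suppose the multipliers exist. Then (R1) is immediate. If either product in (R2) is non-zero, all $m$ players lie in one component, and multiplying the identities around the cycle gives (R2).

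Conversely, every edge inside a component lies on a directed cycle. By (R2) and (R1), its reverse is an edge of the same sign. Choose positive multipliers along a spanning tree of the component so that the identity holds on tree edges. Every other edge closes a cycle with the tree, and (R2) for that cycle gives the identity for that edge. ∎

An *obstruction* is one of the following.

- An *opposed pair*: two players with $w_{1,2}w_{2,1}<0$.
- A *biased cycle*: $m\ge3$ distinct players in cyclic order, no two consecutive ones opposed, with $|\prod_i w_{i-1,i}|>|\prod_i w_{i+1,i}|$.

A graph is irreversible exactly when it contains an obstruction. Indeed, under (R1) the products in (R2) cannot have opposite signs, so unequal products have unequal absolute values.

**Example 1.** Symmetric graphs and acyclic graphs are reversible. An unweighted graph is reversible exactly when every edge on a directed cycle is reciprocated.

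**Example 2.** Take three players with $w_{1,2}=w_{2,1}=2$, $w_{2,3}=w_{3,2}=4$, $w_{1,3}=1$ and $w_{3,1}=1+\varepsilon$, where $0<\varepsilon<1$. They form a biased cycle. Each player nevertheless ranks sets of neighbours exactly as in the symmetric case $\varepsilon=0$. If all valuations are constant, every market on copies of this graph therefore has a 2-stable allocation. So it matters that our guarantee ranges over all valuations.

## 3 Stability in Reversible Neighbourhoods

The positive results combine the potential function and the topological ordering of Massand and Simon [2019].

**Theorem 1.** *In a market on a reversible player graph, every improvement path is finite. In particular, a 2-stable allocation exists.*

*Proof.* Number the components $N_1,\dots,N_t$ so that edges between them go from lower to higher indices, and let $N_{<s}=N_1\cup\dots\cup N_{s-1}$. With the multipliers of Lemma 1, define

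$$\phi_s(\pi)=\sum_{i\in N_s}\rho_i\Big(v_i(\pi(i))+\sum_{j\in N_{<s}}w_{j,i}h(\pi(j),\pi(i))\Big)+\sum_{\{i,j\}\subseteq N_s}\rho_iw_{j,i}h(\pi(j),\pi(i)).$$

Suppose a blocking pair $i\in N_s$, $j\in N_{s'}$ with $s\le s'$ exchanges items. The values $\phi_1,\dots,\phi_{s-1}$ do not change. If $s<s'$, then $\phi_s$ increases by $\rho_i$ times the gain of $i$. If $s=s'$, the term for $\{i,j\}$ does not change, and $\phi_s$ increases by $\rho_i$ times the gain of $i$ plus $\rho_j$ times the gain of $j$. Thus $(\phi_1,\dots,\phi_t)$ increases lexicographically. ∎

With general weights, finding a 2-stable allocation is PLS-complete already for symmetric graphs [Massand and Simon, 2019]. Two cases are tractable.

**Theorem 2.** *Suppose the player graph is reversible and is either unweighted or has components of bounded size. Then a 2-stable allocation can be computed in polynomial time, for arbitrary item graphs and valuations.*

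*Proof sketch.* Place the components in order, locally maximising $\phi_s$ over the remaining items. In the unweighted case, first replace the valuations by small multiples of $1/n$ that induce the same preferences. The full proof is in the Appendix. ∎

## 4 Stability in Irreversible Neighbourhoods

We now turn to the converse of Theorem 1.

**Theorem 3.** *If $G$ is not reversible, then for some $k$ there is a market on $kG$ with no 2-stable allocation.*

The proof first builds a strategic game with no pure equilibrium, and then turns many copies of that game into a market.

A *game on an obstruction* gives each of its players a finite strategy set $S_i$ and a function $\nu_i:S_i\to\mathbb R$. Each pair of its players shares a table $T_{i,j}(s_i,s_j)=T_{j,i}(s_j,s_i)\in\{0,1\}$. The payoff of $i$ is

$$\nu_i(s_i)+\sum_{j\ne i}w_{j,i}T_{i,j}(s_i,s_j),$$

where $j$ ranges over the obstruction.

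Our tables for non-consecutive players are always zero. Complementing a table has the same effect as negating both weights on that pair, up to additive constants in the payoffs. For a biased cycle we may therefore assume

$$\alpha_i:=w_{i-1,i}>0,\qquad \beta_i:=w_{i+1,i}\ge0,\qquad \prod_i\alpha_i>\prod_i\beta_i .$$

For an opposed pair we may rescale payoffs and assume $w_{2,1}=1$ and $w_{1,2}=-1$.

**Lemma 2.** *Every obstruction has a game with no pure Nash equilibrium. For an unweighted biased cycle of length $m$, at most $2m^2$ strategies per player suffice.*

*Proof.* For an opposed pair, take matching pennies: $S_i=\{0,1\}$, $\nu_i=0$, and $T_{1,2}=1$ exactly when the strategies agree.

For a biased cycle, $\prod_i\beta_i/\alpha_i<1$. Hence there are positive rationals $r_i>\beta_i/\alpha_i$ with product 1. Choose positive even integers $K_1,\dots,K_m$ with $K_i/K_{i-1}=r_i$. Then

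$$\frac{\alpha_i}{K_{i-1}}>\frac{\beta_i}{K_i}\quad\text{for all }i. \tag{1}$$

In the unweighted case, we instead number the players so that $\beta_1=0$ and take $K_i=2i$. This also satisfies (1).

A strategy of player $i$ is a pair of integers $(y_i,x_i)$ with $0\le y_i<K_{i-1}$ and $0\le x_i<K_i$. We require $x_i+y_i$ to be odd for $i=1$ and even for all other $i$. This gives $K_{i-1}K_i/2$ strategies. Set

$$\nu_i(y_i,x_i)=\frac{\alpha_iy_i}{K_{i-1}}-\frac{\beta_ix_i}{K_i},\qquad T_{i,i+1}=1\iff y_{i+1}\le x_i .$$

Let $d_i\in\{0,\dots,K_i-1\}$ be the residue of $x_i-y_{i+1}$ modulo $K_i$. Whether or not $y_{i+1}\le x_i$, we have

$$T_{i,i+1}+\frac{y_{i+1}-x_i}{K_i}=1-\frac{d_i}{K_i}.$$

So, up to terms independent of its own strategy, player $i$ receives

$$-\frac{\alpha_i}{K_{i-1}}\,d_{i-1}-\frac{\beta_i}{K_i}\,d_i .$$

Consider any profile. Since all $K_i$ are even, $\sum_i d_i$ has the same parity as $\sum_i(x_i+y_i)$, which is odd. Thus $d_{i-1}\ge1$ for some $i$. Let this player set $y_i=x_{i-1}$ and, if its parity constraint requires it, increase $x_i$ by one modulo $K_i$. Then $d_{i-1}$ falls by at least one and $d_i$ rises by at most one. By (1), the deviation is profitable. ∎

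Next we confine players to prescribed pools of items. A division into *blocks* consists of partitions $P_1,\dots,P_t$ of the players and $A_1,\dots,A_t$ of the items with $|P_s|=|A_s|$. An allocation is *proper* if it maps each $P_s$ onto $A_s$.

**Lemma 3.** *Fix a player graph, an item graph, a division into blocks, and each player's valuation on its own block. The valuations can be extended so that every 2-stable allocation is proper and every blocking pair in a proper allocation lies inside one block.*

*Proof.* Let $L$ exceed $2(|v_i(a)|+\sum_j|w_{j,i}|)$ for every player $i$ and every item $a$ in its block. For $i\in P_s$ and $a\in A_{s'}$ with $s'\ne s$, set $v_i(a)=-L|s-s'|$. A player then gains whenever it moves to a block whose index is closer to that of its own block, and loses whenever it moves further away. This proves the second assertion.

Suppose $\pi$ is not proper. Call a player *low* if it occupies a block of smaller index than its own, and *high* if it occupies one of larger index. The home block of a misplaced player is itself occupied by some misplaced player. Therefore the first block with a misplaced occupant contains a low player, and the last contains a high player.

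Choose a low player $i$ occupying block $s$ and a high player $j$ occupying block $s'>s$, with $s'-s$ minimal. No block strictly between them has a misplaced occupant. Hence the home block of $i$ has index at least $s'$, and that of $j$ has index at most $s$. Both gain by exchanging items. ∎

**Corollary 1.** *A market $M$ on an induced subgraph of $G$ extends to a market $M'$ on $G$ that has a 2-stable allocation if and only if $M$ does. If $M$ has no core stable allocation, then neither does $M'$.*

*Proof.* Treat $M$ as one block. Put the other players in a second block, with new isolated items that they value at zero, and apply Lemma 3. In proper allocations the new players have utility zero and affect nobody. ∎

The next lemma supplies trading partners. Its rows will be players, its columns items, and its entries strategies.

**Lemma 4.** *Let $q\ge2$ and $B\ge1$ be integers, and let $0<\delta\le1$ satisfy*

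$$\delta^2B>32q^2\ln\big(B(q+1)\big). \tag{2}$$

*There is a $B\times B$ array $\Lambda$ with entries in $[q]=\{1,\dots,q\}$ with the following property. For every permutation $\sigma$ of $[B]$, every $X\subseteq[B]$ with $|X|\ge\delta B$, and every $t:X\to[q]$, more than $3B$ pairs of distinct $i,j\in X$, counted without order, satisfy*

$$\Lambda(i,\sigma(j))=t(i)\quad\text{and}\quad\Lambda(j,\sigma(i))=t(j).$$

*Proof.* Choose the entries independently and uniformly, and fix $(\sigma,X,t)$. Different pairs involve disjoint sets of entries. The number of successful pairs is therefore binomial, with mean

$$\mu=\binom{|X|}{2}q^{-2}\ge\frac{\delta^2B^2}{4q^2}>8B\ln\big(B(q+1)\big)>6B .$$

Here we used $|X|\ge2$, which follows from (2). By the Chernoff bound, the probability of at most $3B$ successes is at most $e^{-\mu/8}<(B(q+1))^{-B}$. There are at most $B!\,(q+1)^B\le(B(q+1))^B$ triples $(\sigma,X,t)$, so some array works for all of them. ∎

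We now describe how games become a market. Call a family of obstructions *separated* if they are pairwise disjoint and no edge joins two of them. Take a separated family with a game on each member, possibly together with isolated *dummy* players. Divide all these players into blocks so that

- **(B1)** each obstruction has at most one player in any block;
- **(B2)** no two obstructions meet the same two blocks.

Give each block as many items as players. Give each non-dummy player $i$ a *labelling* $\ell_i$, which maps the items of its block to $S_i$, and set $v_i(a)=\nu_i(\ell_i(a))$. Dummies value the items of their blocks at zero.

For distinct players $i,j$ of one obstruction, join an item $a$ in the block of $i$ to an item $b$ in the block of $j$ exactly when $T_{i,j}(\ell_i(a),\ell_j(b))=1$. The item graph has no other edges. By (B1) and (B2), each pair of blocks is specified at most once. Complete the valuations by Lemma 3. Since the family is separated, we obtain the following property.

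> **(∗)** In a proper allocation, the utility of a non-dummy player is its payoff in its own game, where each player plays the label of the item it holds. An exchange inside a block is a unilateral deviation for each non-dummy participant.

**Lemma 5.** *Suppose $G$ contains $p^2$ separated obstructions, each with $m$ players. Suppose each has a game with at most $q$ strategies per player and no pure Nash equilibrium. If $p$ is prime and $p>32m^2q^2\ln(p(q+1))$, then $G$ does not guarantee 2-stability.*

*Proof.* By Corollary 1, we may ignore all other players. Index the obstructions by $(\kappa_0,\kappa_1)\in\mathbb Z_p^2$. For $i\in[m]$ and $z\in\mathbb Z_p$, let block $(i,z)$ contain player $i$ of every obstruction with $\kappa_0+i\kappa_1=z$. There are $mp$ blocks of size $p$, and (B1) holds. Since $p>m$, the equations for two different values of $i$ determine $(\kappa_0,\kappa_1)$. This gives (B2).

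Take $\Lambda$ from Lemma 4 with $B=p$ and $\delta=1/m$. In each block, identify the players with its rows and the items with its columns. A player's labelling is its row, composed with a surjection from $[q]$ onto its strategy set.

A 2-stable allocation must be proper, so consider a proper allocation. Each of the $p^2$ games has a player with a profitable deviation. Some block therefore contains a set $X$ of at least $p/m$ such players. Let $\sigma$ be the allocation in that block, and let $t(i)$ encode a profitable deviation of $i\in X$. By Lemma 4, there are two players in $X$ each of whom labels the other's item with its chosen deviation. By (∗), they form a blocking pair. ∎

*Proof of Theorem 3.* Take an obstruction of $G$ and its game from Lemma 2. For a sufficiently large prime $p$, apply Lemma 5 to $p^2G$. ∎

Together with Theorem 1, this gives the characterisation.

**Corollary 2.** *Let $\mathcal G$ be a class of player graphs closed under disjoint union. The following are equivalent.*

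1. *Every graph in $\mathcal G$ guarantees 2-stability.*
2. *In every market on a graph in $\mathcal G$, all improvement paths are finite.*
3. *Every graph in $\mathcal G$ is reversible.*

Whenever the guarantee fails, recognising the markets that have a 2-stable allocation is also hard.

**Theorem 4.** *Fix an irreversible player graph $G$ with rational weights. Given a market on $kG$, where $k$ is part of the input, it is NP-complete to decide whether a 2-stable allocation exists.*

*Proof sketch.* Add three special strategies to the game of Lemma 2. A copy of the game comes to rest only when all its players use the same special strategy. Each special strategy requires one particular item, and competition for these items encodes a 3-CNF formula. If the formula is satisfiable, all copies can come to rest. If it is far from satisfiable, a constant fraction cannot, and Lemma 4 produces a blocking pair. The full proof is in the Appendix. ∎

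For unweighted graphs, Theorems 2 and 4 give a dichotomy over entire classes.

**Corollary 3.** *Let $\mathcal G$ be a class of unweighted player graphs closed under disjoint union. If, in every member, all edges on directed cycles are reciprocated, then a 2-stable allocation always exists and can be found in polynomial time. Otherwise, deciding existence is NP-hard.*

Closure under disjoint union cannot simply be omitted.

**Example 3.** Let $n\ge4$ be even. Start with the complete unweighted directed graph and remove a set $D$ of $n/2$ vertex-disjoint directed edges. Then

$$u_i(\pi)=v_i(\pi(i))+\deg_H(\pi(i))-\sum_{j:(j,i)\in D}h(\pi(j),\pi(i)).$$

Absorbing the degree into the valuation gives a market on an acyclic graph. So the original graph guarantees 2-stability. However, the ends of any removed edge form a biased cycle with any third player. At least $n/2$ players must be deleted to make the graph reversible.

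Sparse unweighted graphs cannot behave in this way.

**Theorem 5.** *Let $G$ be an unweighted graph on $n\ge2$ players, each joined in either direction to at most $\Delta$ others, where $1\le\Delta\le n$. If $G$ guarantees 2-stability, then it can be made reversible by deleting*

$$O\big(n\,(\Delta/n)^{1/16}\log^2 n\big)$$

*players. The implied constant is absolute.*

*Proof sketch.* Lemma 5 bounds the number of separated short biased cycles, so few deletions destroy all short ones. The long ones are then cut by growing balls. The full proof is in the Appendix. ∎

The bound is $o(n)$ whenever $\Delta=o(n/\log^{32}n)$.

## 5 Core Stability

For the core, even reciprocated edges destroy the guarantee.

**Example 4.** Let $w_{1,2}=w_{2,1}=w_{3,4}=w_{4,3}=8$, with all other weights zero. The items are $a,b,c,d$, and the item graph has edges $ab$ and $cd$. The valuations are as follows.

| | $a$ | $b$ | $c$ | $d$ |
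|---|---|---|---|---|
| players 1, 2 | 20 | 0 | 10 | 13 |
| players 3, 4 | 10 | 13 | 20 | 0 |

The next table gives a blocking exchange for every allocation. Utilities are listed in the order in which the holders are named.

| Items of players 1, 2 | Exchange | Utilities before | Utilities after |
|---|---|---|---|
| $a,b$ | holders of $b,d$ swap | 8, 8 | 13, 13 |
| $b,c$ | holders of $b,d$ swap | 0, 0 | 21, 21 |
| $b,d$ | holders of $b,a$ swap | 0, 10 | 20, 13 |
| $a,c$ | holders of $c,d$ swap | 10, 0 | 13, 20 |
| $c,d$ | holders of $c,a$ swap | 18, 18 | 20, 20 |
| $a,d$ | holders of $a,d,c,b$ receive $d,c,b,a$ | 20, 13, 20, 13 | 21, 18, 21, 18 |

Thus this symmetric market has no core stable allocation.

**Theorem 6.** *The graph $kG$ guarantees core stability for every $k$ if and only if $G$ is acyclic.*

*Proof.* Every market on an acyclic player graph has a core stable allocation [Massand and Simon, 2019, Theorem 7]. If $G$ is irreversible, Theorem 3 applies.

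In the remaining case, $G$ is reversible and contains a directed cycle. By Lemma 1, it has a pair with $w_{i,j}w_{j,i}>0$. Consider the subgraph of $2G$ induced by the two copies of this pair. If the weights are positive, rescaling each player's valuation reproduces the preferences of Example 4. If they are negative, we also complement the item graph. Corollary 1 extends this market to $2G$. ∎

## 6 Conclusions

For classes closed under disjoint union, with unrestricted item graphs and valuations, the player graphs that guarantee 2-stability are exactly the acyclic arrangements of components that can be rescaled to be symmetric. For the core, only acyclic graphs remain.

Example 2 shows that uniform valuations admit a larger class, and it would be interesting to determine it. The same question arises when the item graph is required to be planar or to have bounded degree, since our construction does not respect these restrictions. We also do not know the best bound in Theorem 5, or whether dense graphs admit a similar description once transformations like that of Example 3 are allowed.

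## Appendix

### Proof of Theorem 2

The function $\phi_s$ from Theorem 1 depends only on the items of $N_1,\dots,N_s$. For $s=1,\dots,t$, assign unused items to $N_s$ so that $\phi_s$ cannot be increased by a swap within $N_s$ or by moving one member to an unused item.

The final allocation is 2-stable. Indeed, suppose a pair blocks, and let $N_s$ be the earliest component that it meets. Its exchange increases $\phi_s$. Restricted to $N_s$, the exchange is one of the moves excluded at stage $s$, which is a contradiction.

If components have bounded size, each stage can be completed by exhaustive search.

Suppose instead that $G$ is unweighted, so that we may take $\rho_i=1$. The preferences of $i$ depend only on the signs of $v_i(a)-v_i(b)+z$ for integers $|z|<n$. The following two operations preserve these signs.

1. Sort the values of $v_i$, shorten every consecutive gap larger than $n$ to $n$, and shift the smallest value to zero.
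2. Sort the distinct fractional parts of the resulting values and replace them, in order, by $0,1/n,2/n,\dots$.

All valuations are now multiples of $1/n$ in $[0,n^2]$. Hence $\phi_s$ is a multiple of $1/n$ in $[0,n^3+n^2]$, and local search completes each stage in $O(n^4)$ moves. ∎

### Proof of Theorem 4

We first extend the games of Lemma 2.

**Lemma 6.** *Every obstruction has a game in which each player has some* ordinary *strategies and three* options *$o_1,o_2,o_3$, with the following property. No player has a profitable deviation to an ordinary strategy if and only if all players play the same option. If the weights are rational, so are the payoffs.*

*Proof.* For a biased cycle, the ordinary strategies are those of Lemma 2. Let $\nu_i^*$ be the largest value of $\nu_i$ on them, and give each option the value $\nu_i^*-\beta_i-\alpha_i/2$. For consecutive players, a table entry involving an option is 1 exactly when both play that option.

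If all players play the same option, player $i$ receives $\nu_i^*+\alpha_i/2$, whereas an ordinary strategy gives at most $\nu_i^*$. If all play ordinary strategies, Lemma 2 gives a deviation. In every other profile, some player $i$ plays an option that $i-1$ does not play. It receives at most $\nu_i^*-\alpha_i/2$, and an ordinary strategy gives it at least $\nu_i^*$.

For an opposed pair, player 1 has ordinary strategies $0,1,\star$, and player 2 has ordinary strategies $0,1$. Set $\nu_2=0$. The values $\nu_1$ and the table $T$ are given below, with rows belonging to player 1. The payoffs are $\nu_1+T$ and $-T$.

| | $\nu_1$ | against $0$ | against $1$ | against option $o'$ |
|---|---|---|---|---|
| $0$ | $0$ | 1 | 0 | 0 |
| $1$ | $0$ | 0 | 1 | 0 |
| $\star$ | $-2/3$ | 0 | 0 | 1 |
| option $o$ | $-1/2$ | 1 | 1 | 1 if $o=o'$, otherwise 0 |

Suppose player 2 plays $s\in\{0,1\}$. Player 1 gains by switching to $s$ unless it already plays $s$. In that case player 2 gains by switching to $1-s$.

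Suppose player 2 plays an option $o$. Player 1 gains by switching to $\star$ unless it plays $\star$ or $o$. At $(\star,o)$, player 2 gains by switching to $0$. At $(o,o)$ the payoffs are $1/2$ and $-1$, and ordinary deviations give at most $1/3$ and $-1$ respectively. ∎

Membership in NP follows by checking all pairs. For hardness we use the following theorem of Feige [1998]. There is a constant $\varepsilon>0$ for which it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least an $\varepsilon$ fraction of the clauses. This holds when each clause has three distinct variables and each variable occurs in exactly five clauses.

Fix an obstruction of $G$ with $m$ players and its game from Lemma 6. Let $q$ bound the number of ordinary strategies per player. Let the formula have $C$ clauses.

**Tasks, cells and tokens.** We adapt the usual reduction to three-dimensional matching [Garey and Johnson, 1979]. A *task* is a copy of the obstruction with two or three available options. Each of its players lies in a *cell*. For each available option, the player needs a specified *token* of that cell.

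For each variable $\xi$, number its occurrences by $r\in\mathbb Z_5$ and create a cell with tokens $e_{\xi,r}$. For each clause, create a cell with two tokens $f^{\rm true}_{\xi,r}$ and $f^{\rm false}_{\xi,r}$ for every occurrence $(\xi,r)$ in it. There are $4C$ tasks.

- Each occurrence $(\xi,r)$ has a task. Its player 1 lies in the cell of $\xi$, and its player 2 lies in the cell of the clause containing the occurrence. Its option "true" needs $e_{\xi,r}$ and $f^{\rm false}_{\xi,r}$. Its option "false" needs $e_{\xi,r+1}$ and $f^{\rm true}_{\xi,r}$.
- Each clause has a task whose player 2 lies in the cell of the clause. It has one option for each occurrence $(\xi,r)$ in the clause. That option needs $f^b_{\xi,r}$, where $b$ is the value of $\xi$ that satisfies the literal.

Every other player has a private cell, with a separate token for each available option.

Each cell has at most six players and at most six tokens. All players in a cell have the same number in their obstructions, which we call the *role* of the cell. Two tasks share at most one cell, and at most one token is needed by both, even over all their options.

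A *packing* selects some tasks and one option for each, so that no token is needed twice. If the formula is satisfiable, all tasks can be packed: occurrence tasks follow a satisfying assignment, and clause tasks choose satisfied literals.

Conversely, consider any packing. If $(\xi,r)$ chooses "false", then $(\xi,r+1)$ cannot choose "true". So when all five tasks of $\xi$ are selected, they agree, and we give $\xi$ their common value. Give the other variables arbitrary values. A clause is satisfied whenever its own task and all tasks of its three variables are selected. Each omitted task affects at most five clauses. For a no-instance, every packing therefore omits at least $\varepsilon C/5$ tasks.

**The market.** Choose a prime $p>m$ such that (2) holds with $B=6p$ and $\delta=\varepsilon/(120m)$, and take $\Lambda$ from Lemma 4. Both $p$ and $\Lambda$ are independent of the formula.

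Make $p^2$ replicas of all tasks, cells and tokens, indexed by $(\kappa_0,\kappa_1)\in\mathbb Z_p^2$. For a cell $Z$ of role $i$ and for $z\in\mathbb Z_p$, block $(Z,z)$ collects the players and tokens of $Z$ from the $p$ replicas with $\kappa_0+i\kappa_1=z$. The tokens serve as items. Add dummy players and further items until the block has $B$ of each.

Condition (B1) is clear. If two obstructions meet the same two blocks, they are replicas of the same task, because distinct tasks share at most one cell. The two cells have different roles, so the two block equations determine the replica. Thus (B2) holds.

Label items by ordinary strategies using $\Lambda$, as in Lemma 5. Then, for each player and each available option, relabel with that option the token that the player needs in its own replica. This changes at most three entries per row.

The construction preceding Lemma 5 now gives a market satisfying (∗), in polynomial time. Its player graph is an induced subgraph of $kG$ with $k=O(C)$, since each dummy can be taken from a separate copy of $G$. By Corollary 1, it suffices to analyse this market.

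**Satisfiable formulas.** Use a packing of all tasks in every replica. Give each player the token it needs, and give the remaining items of each block to its dummies. This allocation is proper, so any blocking pair lies inside a block. Dummies cannot gain. By Lemma 6, any other player can gain only by obtaining another of its own tokens. The two items of a blocking pair would therefore be tokens of both players. Two tasks never share two tokens, so the allocation is 2-stable.

**No-instances.** Consider a proper allocation. In each replica, the tasks whose players all play the same option form a packing. By Lemma 6, at least $p^2\varepsilon C/5$ players have a profitable deviation to an ordinary strategy. There are at most $4Cmp$ blocks, so some block contains at least $\varepsilon p/(20m)=\delta B$ of these players.

Lemma 4 gives more than $3B$ pairs among them whose entries in $\Lambda$ encode their chosen deviations. Each relabelled entry affects at most one pair, and at most $3B$ entries were relabelled. Some pair is unaffected, and it blocks by (∗). Hence no allocation is 2-stable. ∎

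### Proof of Theorem 5

Put $M=\lceil(n/\Delta)^{1/16}\rceil$. In an unweighted graph, a biased cycle is a directed cycle with an unreciprocated edge.

**Short cycles.** For biased cycles of length $m$, Lemma 2 allows $q=2m^2$. By Bertrand's postulate, some prime $p=O(m^6\log m)$ satisfies the inequality of Lemma 5. Since $G$ guarantees 2-stability, every separated family contains fewer than $p^2=O(m^{13})$ biased cycles of length $m$.

Take a maximal separated family of biased cycles of length at most $M$. It has $O(\sum_{m\le M}m^{14})=O(M^{15})$ players. Delete these players and all their neighbours, which takes $O(\Delta M^{15})$ deletions. By maximality, no biased cycle of length at most $M$ remains.

**Long cycles.** We use ball growing, a standard technique for directed feedback problems (see Even et al. [1998]). Let $R=\lfloor(M-1)/2\rfloor$. If $R<\log_2n$, deleting all players already meets the claimed bound. So assume $R\ge\log_2n$.

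Start with the set $W$ of remaining players. If $G[W]$ has no biased cycle, stop. Otherwise, take an unreciprocated edge $(i,j)$ on a directed cycle of $G[W]$. Every directed path from $j$ to $i$ in $G[W]$ has length at least $M$. Consequently, the out-ball of radius $R$ around $j$ and the in-ball of radius $R$ around $i$, both taken in $G[W]$, are disjoint. One of them has at most $|W|/2$ players.

Let $D_0\subseteq\dots\subseteq D_R$ be the balls of radii $0,\dots,R$ with that centre and direction. Since $|D_0|=1$ and $|D_R|\le n$, some $r<R$ has $|D_{r+1}|\le n^{1/R}|D_r|$. Using $2^x-1\le x$ on $[0,1]$, we get

$$|D_{r+1}\setminus D_r|\le\frac{\log_2n}{R}\,|D_r| .$$

Delete $D_{r+1}\setminus D_r$ and charge these deletions equally to the players of $D_r$. All edges between $D_r$ and $W\setminus D_{r+1}$ point in one direction, so no remaining directed cycle meets both sets. Recurse on both.

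Whenever a player is charged, the set containing it shrinks by at least half. Each player is therefore charged at most $\log_2n$ times, and this phase deletes $O(n\log^2n/M)$ players.

The remaining graph has no biased cycle and is reversible. The total number of deletions is

$$O\big(\Delta M^{15}+n\log^2n/M\big)=O\big(n(\Delta/n)^{1/16}\log^2n\big).\qquad∎$$
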